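# High-Dimensional Conditional Density Estimation and the Log-Star Cost of Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional density can be estimated by regressing basis functions of the outcome on the covariates and choosing among $p$ series cutoffs by $K$-fold cross-validation. The known oracle inequality for this estimator has a remainder of order $\log p/n_V$, where $n_V$ is the size of a fold. We show that, if the true density is bounded and the candidates are bounded both uniformly and in $L^2$, then $\log p$ can be replaced by the iterated logarithm $\log^*p$, for every basis and every regression method. For fixed $K$ this order cannot be improved, as a reordered Haar basis shows. For the cosine, trigonometric and Haar bases in their usual order, the dependence on $p$ disappears. Finally, given a known bound $M$ on the true density, we construct an aggregated estimator with leading constant one and remainder $CM/n_V$, for every basis and with no bound on the candidates.

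**Keywords:** Cross-Validation; Conditional Density; Oracle Inequality; Orthogonal Series; Aggregation

**JEL Classification Codes:** C13; C14; C52

## 1 Introduction

The conditional density $f$ of an outcome $Y$ given covariates $X$ is an input to many econometric procedures, and it is hard to estimate when $X$ has many components. Izbicki and Lee (2017) reduce the problem to regression through the estimator

$$\hat f_j(y|x)=\sum_{l=1}^j\hat h_l(x)\phi_l(y),$$

where $\{\phi_l\}$ is an orthonormal basis and $\hat h_l$ is any machine learning estimate of $E[\phi_l(Y)|X=x]$. Zhang (2023) selects $j\le p$ by $K$-fold cross-validation. For bounded candidates, his Theorem 3.1 shows that the resulting estimator $\bar f$ has risk at most $1+a$ times that of the best cutoff, plus a remainder of order $\log p/n_V$.

The factor $\log p$ is standard in this literature. It appears in the general theory of cross-validation (van der Vaart et al. (2006); Lecué and Mitchell (2012)). For bounded densities, Bellec (2017) obtains leading constant one by aggregation and shows that $\log p$ is unavoidable for general dictionaries. Prior weights replace it by the logarithm of the oracle's index, which is still unbounded. Series candidates are nested, however, and nesting is known to help. In the Gaussian mean model, Kneip (1994) and Bellec and Yang (2019) obtain remainders free of $p$ for ordered linear smoothers. For unconditional densities with empirical coefficients, Celisse (2014), Arlot and Lerasle (2016) and Maillard (2021) give refined analyses of cross-validation. These results use Gaussian noise or the explicit form of the coefficients, and neither is available here.

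We determine the worst-case remainder for arbitrary regression methods. Let $\log^*p$ be the number of times $\log_2$ must be applied to $p$ to obtain a number at most one. It is at most $5$ for $p\le2^{65536}$. Our main result, Theorem 3.1, concerns the unmodified estimator of Zhang (2023) under the boundedness conditions used in his proof. With $M$ denoting the bound, it gives

$$E\|\bar f-f\|_H^2\le(1+a)\min_{j\le p}E\|\hat f_j-f\|_H^2+\frac{CM}{n_V}\Big(\frac1a+\log^*p\Big).$$

For the usual cosine, trigonometric and Haar bases, $\log^*p$ can be replaced by $1$. One might expect the same for every basis. Theorem 3.2 shows that this is false: for fixed $K$, $a$ and $M=2$, the worst-case remainder has exact order $\min\{1,\log^*p/n\}$. We are not aware of an earlier occurrence of this rate in model selection.

We then show that the remaining costs belong to the procedure. If a bound $M$ on $f$ is known, a modified estimator has leading constant one and remainder $CM/n_V$ for every basis, every $p$ and arbitrary, possibly unbounded, regression estimates (Theorem 4.1).

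Several ideas are borrowed. Parametrizing a nested family by squared distance and then slicing it follows Kneip (1994) and Bellec and Yang (2019). Truncating by local envelopes goes back to Ossiander (1987). Ordering Haar functions by their midpoints is a classical device for building divergent series, associated with Ul'yanov and Olevskii (see Kashin and Saakyan (1989)). Section 4 combines $Q$-aggregation (Rigollet (2012); Dai et al. (2012); Lecué and Rigollet (2014)) with chained robust mean estimates (Bartl and Mendelson (2025)). The main new steps are the repeated thinning behind the $\log^*$ maximal inequality and the nested construction that attains it.

Section 2 gives examples. Section 3 studies cross-validation, Section 4 studies the aggregated estimator, and Section 5 concludes. Proofs are in the appendix.

## 2 Applications

In these examples $K$ is fixed, $f$ is bounded and $h_l(x)=E[\phi_l(Y)|X=x]$. The risk of $\hat f_j$ is

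$$\sum_{l\le j}E[(\hat h_l-h_l)^2(X)]+\sum_{l>j}E[h_l^2(X)].$$

**Example 2.1 (Finite Expansions).** Suppose that $f$ has a finite cosine expansion of unknown length, and that each coefficient is estimated with mean squared error $O(1/n)$. With bounded candidates and $p=n$, the earlier inequality gives the rate $\log n/n$. Theorem 3.1 gives the parametric rate $1/n$, however large $p$ is. ■

**Example 2.2 (Geometric Decay).** Suppose that $\sum_{l>j}E[h_l^2(X)]\asymp e^{-cj}$ and that the mean squared errors are of exact order $1/n$, uniformly in $l$. The oracle risk is then of order $\log n/n$. For $p=n$ the earlier remainder has the same order. Under Assumption 3.2 below, Theorem 3.1 shows that the risk of $\bar f$ is at most $1+o(1)$ times the oracle risk. ■

**Example 2.3 (Unbounded Candidates).** Suppose that the mean squared errors are uniformly $O(n^{-\delta})$ with $0<\delta\le1$, that $\sum_{l>j}E[h_l^2(X)]\lesssim j^{-\gamma}$ with $\gamma>0$, and that $p\gtrsim n^{\delta/(\gamma+1)}$. If a bound on $f$ is known, Theorem 4.1 gives the rate $n^{-\gamma\delta/(\gamma+1)}$. Unlike Theorem 3.2 of Zhang (2023), this has no $\log p/n$ term and needs no bound on the estimated partial sums. ■

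## 3 Conditional Density Estimation

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. Put $\mathrm{tow}_0=1$ and $\mathrm{tow}_{r+1}=2^{\mathrm{tow}_r}$, and define

$$\log^*u:=\min\{r\ge1:\mathrm{tow}_r\ge u\}.$$

### 3.1 Series Representation

**Assumption 3.1.** *(i) $Z_i=(Y_i,X_i)$, $i=1,\dots,n$, are i.i.d. with law $P$; (ii) $Y$ given $X=x$ has a density $f(\cdot|x)$ with respect to a $\sigma$-finite measure $\nu$, and $f\le M$; (iii) $\{\phi_l\}$ is orthonormal in $L^2(\nu)$.*

Nothing is assumed about the dimension or distribution of $X$. Condition (ii) implies $\int f^2(y|x)\,d\nu(y)\le M$. The loss is measured in the norm $\|g\|_H^2:=\iint g^2\,d\nu\,dP_X$.

The basis enters our bound through one number. Let $\kappa_p$ be the smallest $\kappa\ge1$ such that

$$\int\max_{j\le p}\Big(\sum_{l\le j}c_l\phi_l\Big)^2d\nu\le\kappa^2\sum_{l\le p}c_l^2\qquad\text{for all }(c_l)\in\mathbf R^p.\tag{1}$$

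The following facts are classical. Part (i) is the Rademacher–Menshov inequality.

**Lemma 3.1.**

*(i) Let $g_0,\dots,g_N$ be measurable functions with $\int(g_v-g_u)^2\le t_v-t_u$ for all $u\le v$. Then*

$$\int\max_j(g_j-g_0)^2\le(1+\log_2N)^2(t_N-t_0).$$

*(ii) For every basis, $\kappa_p\le1+\log_2p$. For the cosine, trigonometric and Haar bases of an interval in their usual order, $\kappa_p\le C$.*

### 3.2 Cross-Validated Estimator

We recall the estimator of Zhang (2023). Split the sample into $K\ge2$ folds of size $n_V=n/K$, and let $P^{(k)}$ be the empirical measure of fold $k$. Let $\hat h_{1,k},\dots,\hat h_{p,k}$ be any measurable real-valued estimates computed without fold $k$, and put $\hat f_{j,k}=\sum_{l\le j}\hat h_{l,k}\phi_l$. With the loss

$$Q((y,x),g)=\int g^2(t|x)\,d\nu(t)-2g(y|x),$$

define

$$R_{n,K}(j)=\frac1K\sum_{k=1}^KP^{(k)}Q(\cdot,\hat f_{j,k}),\qquad\hat j\in\arg\min_{j\le p}R_{n,K}(j),\qquad\bar f=\frac1K\sum_{k=1}^K\hat f_{\hat j,k}.\tag{2}$$

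Ties may be broken in any way. The oracle risk is

$$\mathcal O_n:=\min_{j\le p}\frac1K\sum_{k=1}^KE\|\hat f_{j,k}-f\|_H^2.$$

When the same method is used on every training set, the $K$ expectations are equal.

**Assumption 3.2.** *For all $j\le p$, $k\le K$ and all $(y,x)$, we have $|\hat f_{j,k}(y|x)|\le M$ and $\int\hat f_{j,k}^2(t|x)\,d\nu(t)\le M$.*

Zhang (2023) states the first bound. The second is implicit in Step 4 of his proof, where the candidates are treated as densities. It follows from the first if the candidates are densities or, after enlarging $M$, if $\nu$ is finite.

### 3.3 Theoretical Results

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. Then, for all $p\ge1$ and $a>0$,*

$$E\|\bar f-f\|_H^2\le(1+a)\,\mathcal O_n+\frac{CM}{n_V}\Big(\frac1a+\log^*\kappa_p\Big).\tag{3}$$

*Here $\log^*\kappa_p\le\log^*p$ for every basis, and $\log^*\kappa_p\le C$ for the cosine, trigonometric and Haar bases in their usual order.*

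Optimizing over $a$ gives

$$E\|\bar f-f\|_H^2\le\mathcal O_n+C\sqrt{\frac{M\mathcal O_n}{n_V}}+\frac{CM\log^*\kappa_p}{n_V}.$$

For the three standard bases, the risk is therefore at most $(1+o(1))\mathcal O_n$ whenever $n_V\mathcal O_n/M\to\infty$, with no restriction on $p$.

The theorem rests on a maximal inequality that does not refer to densities.

**Definition 3.1.** *Let $b>0$ and $\kappa\ge1$. Measurable functions $g_1,\dots,g_p$ form a $(b,\kappa)$-chain with clock $t_1\le\dots\le t_p$ if, for all $u\le v$,*

$$|g_v-g_u|\le b,\qquad P(g_v-g_u)^2\le b(t_v-t_u),\qquad P\max_{u\le j\le v}(g_j-g_u)^2\le\kappa^2b(t_v-t_u).$$

**Proposition 3.1.** *Let $(g_j)$ be a $(b,\kappa)$-chain with clock $(t_j)$, and let $P_m$ be the empirical measure of $m$ independent draws from $P$. Fix $j_0\le p$, $\varepsilon\in(0,1]$ and $z\ge0$. With probability at least $1-e^{-z}$, for all $j\le p$,*

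$$|(P_m-P)(g_j-g_{j_0})|\le\varepsilon|t_j-t_{j_0}|+\frac{Cb}m\Big(\log^*\kappa+\frac{1+z}\varepsilon\Big).$$

The proof thins the chain to about $\kappa^8$ members, at a cost of a bounded number of observations. By Lemma 3.1, the thinned chain has a constant of order $\log\kappa$, so the operation can be repeated. It ends after $O(\log^*\kappa)$ rounds. The next theorem shows that a cost of this order is really incurred.

**Theorem 3.2.** *Let $Y$ be uniform on $[0,1)$ and independent of $X$, and let $\nu$ be Lebesgue measure. Call a choice of coefficients admissible if each $\hat h_{l,k}$ is a nonrandom constant not depending on $k$, every candidate is a density bounded by $2$, and the first candidate equals $f$. Then Assumptions 3.1 and 3.2 hold with $M=2$, and $\mathcal O_n=0$.*

*(i) For all $n,p\ge2$, there are an ordering of the Haar basis and admissible coefficients such that*

$$E\|\bar f-f\|_H^2\ge c\min\Big\{1,\frac{\log^*p}n\Big\}.$$

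*(ii) There is a single ordering of the Haar basis such that, for all sufficiently large $n$ and all $p\ge n$, some admissible coefficients give $E\|\bar f-f\|_H^2\ge c\,\log^*n/n$.*

Under Assumptions 3.1 and 3.2 the loss never exceeds $4M$. Hence, for fixed $K$ and $a$, part (i) matches Theorem 3.1 up to a constant for all $n$ and $p\ge2$. Part (ii) shows that the effect already occurs with a fixed basis and $p=n$. These are worst-case statements over regression methods. We do not claim that any particular practical method attains them.

## 4 Aggregated Estimator without Bounded Candidates

We now drop Assumption 3.2 and suppose that $M$ is known.

### 4.1 Construction

Fix a fold and suppress $k$. Write $m=n_V$ and $P_m=P^{(k)}$.

First, we clip the candidates and record what was removed. Let $s_j(x)=\sum_{l\le j}\hat h_l^2(x)$ and $\chi_j(x)=\mathbf 1\{s_j(x)\le9M\}$, and put

$$\check f_j=\chi_j\min\{\max\{\hat f_j,0\},M\},\qquad\tau_j=\chi_js_j+10M(1-\chi_j),$$

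$$q_j=\int\big[\check f_j^2+(\chi_j\hat f_j-\check f_j)^2\big]d\nu+M(1-\chi_j).$$

Both $\tau_j$ and $q_j$ are functions of $x$, and $\tau_j$ is nondecreasing in $j$.

Second, we estimate the risks. Let $\hat t_j=P_m\tau_j$ and $u_j=m\hat t_j/M$. For $\ell\ge0$, let $\pi_\ell(j)$ be the smallest index $i$ with $\lfloor2^\ell u_i\rfloor=\lfloor2^\ell u_j\rfloor$. Write $[w]_\lambda=\max\{-\lambda,\min\{w,\lambda\}\}$ and $\lambda_\ell=M2^{-\ell/2}$, and set

$$U_j=P_m\check f_{\pi_0(j)}+\sum_{\ell\ge1}P_m\big[\check f_{\pi_\ell(j)}-\check f_{\pi_{\ell-1}(j)}\big]_{\lambda_\ell},\qquad L_j=P_mq_j-2U_j.$$

The sum is finite because $\pi_\ell(j)$ is eventually constant in $\ell$.

Third, let $\hat\theta$ minimize

$$\sum_j\theta_jL_j-\frac1{40}\sum_{i,j}\theta_i\theta_j|\hat t_i-\hat t_j|\tag{4}$$

over probability vectors $\theta$. This is a convex quadratic program, since the double sum equals $2\sum_{l\ge2}w_l(1-w_l)(\hat t_l-\hat t_{l-1})$ with $w_l=\sum_{j\ge l}\theta_j$. The estimator for this fold is $\tilde f_k=\sum_j\hat\theta_j\check f_j$, and the final estimator is $\tilde f=K^{-1}\sum_k\tilde f_k$.

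### 4.2 Theoretical Results

**Theorem 4.1.** *Suppose Assumption 3.1 holds with known $M$. For every $p\ge1$ and arbitrary regression estimates,*

$$E\|\tilde f-f\|_H^2\le\frac1K\sum_{k=1}^KE\min_{j\le p}\|\hat f_{j,k}-f\|_H^2+\frac{CM}{n_V}\le\mathcal O_n+\frac{CM}{n_V}.$$

*Moreover, for each $k$ and $z\ge0$, with probability at least $1-Ce^{-z}$,*

$$\|\tilde f_k-f\|_H^2\le\min_{j\le p}\|\hat f_{j,k}-f\|_H^2+\frac{CM(1+z)}{n_V}.\tag{5}$$

**Remark 4.1.** For fixed $K$, no estimator has a smaller worst-case remainder, up to a constant. On $[0,2/M)$, consider the densities $M/2$ and $(M/2)(1+\psi/(2\sqrt n))$, where $\psi=\pm1$ on the two halves. They are consecutive partial sums of one series, at squared distance $M/(8n)$. Their $\chi^2$ divergence is $1/(4n)$, so by Pinsker's inequality the laws of the two samples are within total variation $1/2$. Le Cam's two-point bound shows that every estimator has risk at least $M/(128n)$ at one of them, while the oracle risk is zero at both.

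## 5 Conclusion

With a bounded density, bounded candidates and a fixed number of folds, the worst-case remainder for cross-validating a series cutoff has order $\min\{1,\log^*p/n\}$. It is $O(1/n)$ for the standard bases. When a bound on the density is known, aggregation achieves $O(1/n)$ with leading constant one for all bases and all regression methods. As in Zhang (2023), the benchmark is trained on $n-n_V$ observations. We have not determined the optimal dependence on $K$ when $K$ grows.

## A Proofs

Write $\mathbb G=m(P_m-P)$. We use three published inequalities. In the last two, $\mathcal H$ is a finite class with $|h|\le\lambda$ and $Ph^2\le\delta^2$ for all $h\in\mathcal H$, and $W=\max_{h\in\mathcal H}|\mathbb Gh|$.

*Bernstein's inequality* (Boucheron et al. (2013), Section 2.8). If $\xi_i$ are independent, $|\xi_i|\le\lambda$ and $\sum_iE\xi_i^2\le v$, then for $x\ge0$,

$$\Pr\Big(\Big|\sum_i(\xi_i-E\xi_i)\Big|>\sqrt{2vx}+\lambda x\Big)\le2e^{-x}.\tag{6}$$

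*The bracketing inequality* (van der Vaart and Wellner (1996), Lemma 3.4.2). Let $N_{[\,]}(x)$ be the $L^2(P)$ bracketing number of $\mathcal H$, and let $J=\int_0^\delta\sqrt{1+\log N_{[\,]}(x)}\,dx$. Then $EW\le C(\sqrt mJ+\lambda J^2/\delta^2)$. In particular, if $N_{[\,]}(x)\le D\delta^2/x^2$ for $0<x\le\delta$, where $D\ge2$, then

$$EW\le C\big(\delta\sqrt{m\log D}+\lambda\log D\big).\tag{7}$$

*Talagrand's inequality* (Bousquet (2002)). For $x\ge0$,

$$\Pr\big(W>2EW+C\delta\sqrt{mx}+C\lambda x\big)\le e^{-x}.\tag{8}$$

### A.1 Proof of Lemma 3.1

By the binary expansion of $j$, the difference $g_j-g_0$ is a sum of increments $g_{(i+1)2^\ell}-g_{i2^\ell}$, with at most one for each $0\le\ell\le\log_2N$. By Cauchy–Schwarz, $\max_j(g_j-g_0)^2$ is at most $1+\log_2N$ times the sum of the squares of all such increments. For each $\ell$, the integrals of these squares sum to at most $t_N-t_0$. This proves (i).

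Applying (i) to partial sums, with $g_0=0$, gives $\kappa_p\le1+\log_2p$.

The Carleson–Hunt theorem (Carleson (1966); Hunt (1968)) states that the symmetric Fourier partial sums satisfy $\|\sup_N|S_Ng|\|_2\le C\|g\|_2$. This covers the cosine basis by even extension. It also covers the trigonometric basis, because any other partial sum differs from a symmetric one by a single term, which is at most $(\sum_lc_l^2\phi_l^2)^{1/2}$ in absolute value. Haar partial sums in the usual order form a martingale, so Doob's inequality gives $\kappa_p\le2$. ■

### A.2 Proof of Proposition 3.1

Dividing $g_j$ and $t_j$ by $b$, we may assume $b=1$. Fix $T>0$ and put $\sigma=\sqrt{mT}$. Let $\Phi(\kappa)$ be the supremum of $E\max_j|\mathbb G(g_j-g_1)|$ over all $(1,\kappa)$-chains, of any length, whose clock has range at most $T$. Steps 1–3 show that

$$\Phi(\kappa)\le C(\sigma+\log^*\kappa),\tag{9}$$

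and Step 4 deduces the proposition.

**Step 1: Cells and Brackets**

Divide $[t_1,t_1+T]$ into $N$ intervals of equal length. This partitions the indices into at most $N$ cells of consecutive indices. Let $\pi(j)$ be the first index in the cell of $j$. For each cell $A$, define $F_A=\max_{j\in A}|g_j-g_{\pi(j)}|$. Then

$$F_A\le1,\qquad PF_A^2\le\kappa^2T/N.$$

The brackets $g_{\pi(j)}-g_1\pm F_A$ cover $\{g_j-g_1\}$ and have size at most $2\kappa\sqrt{T/N}$. Hence this class satisfies

$$N_{[\,]}(x)\le5\kappa^2T/x^2\qquad\text{for }0<x\le\sqrt T.\tag{10}$$

By (7), $\Phi(\kappa)\le C(\sigma+1)$ for all $\kappa\le2^{100}$.

**Step 2: One Round of Thinning**

Let $\kappa>2^{100}$. Take $N=\lceil\kappa^8\rceil$ and $\lambda=\sigma/\kappa$. For $j\in A$, write $g_j-g_{\pi(j)}=g_j'+g_j''$, where

$$g_j'=(g_j-g_{\pi(j)})\mathbf 1\{F_A>\lambda\},\qquad g_j''=(g_j-g_{\pi(j)})\mathbf 1\{F_A\le\lambda\}.$$

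Let $B_A$ be the number of observations at which $F_A>\lambda$. It is binomial, and Markov's inequality gives

$$EB_A\le\frac{m\kappa^2T}{N\lambda^2}=\frac{\kappa^4}N\le N^{-1/2}.$$

Since $B\le1+\binom B2$ for every integer $B\ge0$,

$$E\max_AB_A\le1+\sum_A\frac{(EB_A)^2}2\le\frac32.$$

For $j\in A$ we have $|\mathbb Gg_j'|\le B_A+EB_A$. Therefore $E\max_j|\mathbb Gg_j'|\le3$.

The functions $g_j''$ are bounded by $\lambda$ and have second moments at most $\delta^2:=T/N$. Each cell is itself a chain whose clock has range at most $\delta^2$. Apply (10) within each cell and multiply the brackets by $\mathbf 1\{F_A\le\lambda\}$. This shows that (7) applies to $\{g_j''\}$ with $D=5N\kappa^2\le10\kappa^{10}$. Thus

$$E\max_j|\mathbb Gg_j''|\le C\sigma\Big(\sqrt{\frac{\log D}N}+\frac{\log D}\kappa\Big)\le C\sigma\kappa^{-1/2}.$$

The first members of the cells include $g_1$ and number at most $N$. By Lemma 3.1(i), they form a $(1,\kappa')$-chain with $\kappa'=2+8\log_2\kappa$. We conclude that

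$$\Phi(\kappa)\le\Phi(2+8\log_2\kappa)+3+C\sigma\kappa^{-1/2}.\tag{11}$$

**Step 3: Iteration**

Apply (11) repeatedly until the argument is at most $2^{100}$. For $u\ge100$ we have $2+8\log_2(2+8u)\le u$. So two rounds replace $\kappa$ by a number at most $\log_2\kappa$, and there are at most $2\log^*\kappa$ rounds. Each round divides the argument by at least $4$, so the terms $\kappa^{-1/2}$ sum to at most $1$. Together with Step 1, this proves (9).

**Step 4: Localization**

For $w>0$ and integers $r\ge1$, let

$$W_r=\max\{|\mathbb G(g_j-g_{j_0})|:m|t_j-t_{j_0}|\le rw\}.$$

By (9) with $T=2rw/m$, we have $EW_r\le C(\sqrt{rw}+\log^*\kappa)$. Apply (8) with $x=z+r$ and take a union bound. With probability at least $1-e^{-z}$, for all $r\ge1$,

$$W_r\le C\Big(\log^*\kappa+\sqrt{rw(z+r)}+z+r\Big)\le C\log^*\kappa+\frac{\varepsilon rw}2+\frac{C_1(z+r)}\varepsilon,$$

where $C_1$ is absolute and does not depend on $w$. Choose $w=2C_1/\varepsilon^2$. Then

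$$W_r\le C\log^*\kappa+\varepsilon rw+C_1z/\varepsilon.$$

Given $j$, take the smallest $r\ge1$ with $m|t_j-t_{j_0}|\le rw$. It satisfies $\varepsilon rw\le\varepsilon m|t_j-t_{j_0}|+2C_1/\varepsilon$. Dividing by $m$ completes the proof. ■

### A.3 Proof of Theorem 3.1

**Step 1: The Losses Form a Chain**

Fix $k$, condition on its training set, and suppress $k$. Put

$$s_j=\sum_{l\le j}\hat h_l^2,\qquad t_j=Ps_j,\qquad g_j=Q(\cdot,\hat f_j)=s_j-2\hat f_j.$$

Orthonormality and iterated expectations give

$$\|\hat f_v-\hat f_u\|_H^2=|t_v-t_u|,\qquad Pg_j=\|\hat f_j-f\|_H^2-\|f\|_H^2.\tag{12}$$

Let $u\le v$. Since $s_j$ is nondecreasing in $j$ and lies in $[0,M]$,

$$P\max_{u\le j\le v}(s_j-s_u)^2\le M(t_v-t_u).$$

Since $f\le M$, we have $P(\hat f_v-\hat f_u)^2\le M(t_v-t_u)$. Applying (1) at each $x$ also gives

$$P\max_{u\le j\le v}(\hat f_j-\hat f_u)^2\le M\kappa_p^2(t_v-t_u).$$

Finally, $|g_v-g_u|\le5M$. By Minkowski's inequality, $(g_j)$ is a $(9M,\kappa_p)$-chain with clock $(t_j)$.

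**Step 2: Bound on the Risk**

Since $\log^*\kappa_p\ge1$, it suffices to treat $a\le1$. Let $\varepsilon=a/(4+2a)$, and let the nonrandom index $j_0$ attain $\mathcal O_n$. Restoring the fold index, define

$$\xi_k=\max_j\big\{|(P^{(k)}-P)(g_{j,k}-g_{j_0,k})|-\varepsilon|t_{j,k}-t_{j_0,k}|\big\}\ge0.$$

Integrating the tail bound of Proposition 3.1 gives

$$E\xi_k\le\frac{CM}{n_V}\Big(\log^*\kappa_p+\frac1a\Big).$$

Put $r(j)=K^{-1}\sum_k\|\hat f_{j,k}-f\|_H^2$. By (12), $K^{-1}\sum_k|t_{j,k}-t_{j_0,k}|\le2r(j)+2r(j_0)$. The inequality $R_{n,K}(\hat j)\le R_{n,K}(j_0)$ therefore yields

$$r(\hat j)-r(j_0)\le2\varepsilon\,[r(\hat j)+r(j_0)]+\frac1K\sum_k\xi_k.$$

We have $(1+2\varepsilon)/(1-2\varepsilon)=1+a$ and $1/(1-2\varepsilon)\le3/2$. By convexity, $\|\bar f-f\|_H^2\le r(\hat j)$. Taking expectations proves (3). The last assertion follows from Lemma 3.1(ii) and $1+\log_2p\le p$. ■

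### A.4 Proof of Theorem 3.2

For a half-open dyadic interval $J\subseteq[0,1)$, let $\psi_J$ equal $-1$ on its left half, $1$ on its right half and $0$ elsewhere. The Haar basis consists of $1$ and the functions $|J|^{-1/2}\psi_J$.

A *list* is a finite sequence of terms $c_J\psi_J$ with distinct $J$. Its *gaps* are the positions before, between and after its terms. Each gap defines a partial sum, namely the sum of the preceding terms.

We first build a list with a small total whose partial sums can be large at one arbitrary point. We then nest such lists, so that a single partial sum is large at many observations.

**Step 1: Sweeps**

Let $I$ be a dyadic interval, and let $d\ge1$ and $q\ge2$ be integers. Say that a dyadic $J\subset I$ has generation $\ell$ if $|J|=2^{-\ell}|I|$. We construct a list, called a *sweep* of $I$, that uses only generations $d,\dots,d+q^3-1$ and has three properties:

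(a) every partial sum is at most $1$ in absolute value;

(b) the total sum is at most $1/q$ in absolute value;

(c) there is a *good set* in $I$, of measure at least $|I|/2$, at each point of which some partial sum is at least $1/4$.

Let $L=q^3$. For $y\in I$, let $e_\ell(y)=\psi_J(y)$, where $J$ is the interval of generation $\ell$ that contains $y$. Under the uniform law on $I$, these are independent symmetric signs. Put $V_i=e_d+\dots+e_{d+i-1}$, and let $\zeta$ be the first $i$ with $|V_i|=q^2$.

For $0\le i<L$, the event $\{\zeta>i\}$ is a union of intervals of generation $d+i$. Include the term $\psi_J/L$ for every such interval $J$, and order all terms by increasing midpoint of $J$.

Each $y$ lies in at most $L$ of these intervals, which gives (a). The total sum is $V_{\min\{\zeta,L\}}/L$, which gives (b).

By Kolmogorov's inequality, $\{\zeta\le L\}$ has relative measure at most $L/q^4\le1/2$. Suppose $\zeta(y)>L$, and take the partial sum over all terms with midpoint at most $y$. An interval that contains $y$ is included exactly when $y$ lies in its right half. The value of this partial sum at $y$ is therefore

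$$\frac{L+V_L(y)}{2L}\ge\frac{1-1/q}2\ge\frac14.$$

This proves (c).

**Step 2: Nesting**

Choose $s$ with $2^{s-1}<n\le2^s$, and put $\omega=2^{-s}$ and $\eta=10^{-4}$. Let $N\le2^s$ be a power of two. Let $I$ be any dyadic interval of length $N\omega$, divided into dyadic intervals $I_1,\dots,I_N$ of length $\omega$.

Start from the empty list $\mathcal L_0$, which has $\Gamma_0=1$ gap. Suppose $\mathcal L_{r-1}$ has $\Gamma_{r-1}$ gaps. Form $\mathcal L_r$ by inserting a sweep of $I_r$ into every gap. In the $i$-th gap use $q=\Gamma_{r-1}/\eta$ and $d=1+(i-1)q^3$. No Haar function is used twice, and $\psi_I$ is not used.

Counting intervals gives

$$\Gamma_r\le\Gamma_{r-1}+2^{1+10^{12}\Gamma_{r-1}^4}.$$

For $x\ge\mathrm{tow}_4=65536$, we have $x+2^{1+10^{12}x^4}\le2^{2^x}$. By induction,

$$\Gamma_N\le\mathrm{tow}_{2N+4}.\tag{13}$$

On $I_r$, only the terms inserted at stage $r$ are nonzero. There, a partial sum $S$ of $\mathcal L_N$ consists of some complete sweeps and at most one incomplete sweep. By (b), the complete sweeps contribute at most $\eta$ in absolute value. Hence $|S|\le1+\eta$, and the total sum of $\mathcal L_N$ is at most $\eta$ in absolute value. By orthogonality, every partial sum satisfies

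$$\int S^2\le\eta^2N\omega.\tag{14}$$

**Step 3: A Partial Sum That Fits the Sample**

We choose a gap $\gamma_r$ of each $\mathcal L_r$, starting from the only gap $\gamma_0$ of $\mathcal L_0$. At stage $r$, consider the sweep inserted into $\gamma_{r-1}$. Call the stage a *success* if $I_r$ contains exactly one of $Y_1,\dots,Y_n$ and that observation lies in the good set of this sweep. In that case, let $\gamma_r$ be the first position in the sweep at which the sweep's partial sum is at least $1/4$ at that observation. Otherwise, let $\gamma_r$ be the position just before the sweep.

The terms of $\mathcal L_{r-1}$ that precede $\gamma_r$ are exactly those that precede $\gamma_{r-1}$. So later choices do not change the partial sum on $I_1,\dots,I_r$. Let $S^\circ$ be the partial sum at $\gamma_N$, let $U$ be the number of successes, and let $n_I$ be the number of observations in $I$. Then

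$$\sum_{i=1}^nS^\circ(Y_i)\ge\frac U4-\eta n_I.\tag{15}$$

The gap $\gamma_{r-1}$ depends only on the observations in $I_1\cup\dots\cup I_{r-1}$. On the event $Y_i\in I_r$, it is thus a function of the other observations. Conditioning on these and summing over $i$ shows that stage $r$ succeeds with probability at least

$$n\,\frac\omega2\,(1-\omega)^{n-1}\ge\frac1{4e}\ge\frac1{11}.$$

Since $U\le N$, it follows that $\Pr(U\ge N/22)\ge1/22$. Also $En_I\le N$, so $\Pr(n_I>44N)\le1/44$. The event

$$\mathcal E=\{U\ge N/22,\ n_I\le44N\}$$

therefore has probability at least $1/44$.

**Step 4: Bound on the Risk**

Let the series consist of $1$, then $\eta\psi_I/2$, then the terms of $\mathcal L_N$ multiplied by $1/2$. All other basis functions receive coefficient zero, and they may be placed anywhere after the constant. The nonconstant terms form a *block* of $\Gamma_N$ Haar functions. Suppose that the block lies among the first $p$ basis functions.

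Each candidate is either $1$ or $1+(\eta\psi_I+S)/2$ for a partial sum $S$ of $\mathcal L_N$. It takes values in $[0,2]$ and integrates to one, so the coefficients are admissible. They do not depend on the fold. Hence $\bar f=\hat f_{\hat j}$, and $R_{n,K}$ is the full-sample empirical risk.

Let $j$ correspond to $S^\circ$. On $\mathcal E$, (14) and (15) give

$$
\begin{aligned}
n\,[R_{n,K}(j)-R_{n,K}(1)]&=\frac n4\int(\eta\psi_I+S^\circ)^2-\sum_{i=1}^n(\eta\psi_I+S^\circ)(Y_i)\\
&\le\frac{\eta^2N}2-\frac U4+2\eta n_I\\
&\le N\Big(\frac{\eta^2}2-\frac1{88}+88\eta\Big)<0.
\end{aligned}
$$

On $\mathcal E$ the selected candidate is therefore not $1$, so it contains the term $\eta\psi_I/2$. By orthogonality, its loss is at least $\eta^2N\omega/4$. Thus

$$E\|\bar f-f\|_H^2\ge\frac{\eta^2N}{352\,n}.\tag{16}$$

**Step 5: Conclusion**

For (i), suppose first that $\log^*p\ge7$. Let $N$ be the largest power of two not exceeding $\min\{n,(\log^*p-5)/2\}$. Then $p>\mathrm{tow}_{2N+4}$, so by (13) the constant and the block fit among the first $p$ functions. Since $N\ge\min\{n,\log^*p\}/14$, the claim follows from (16).

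If $\log^*p\le6$, use only the terms $1$ and $\eta\psi_I/2$, with $|I|=\omega$. With probability at least $1/11$, the interval $I$ contains exactly one observation and it lies in the right half. In that case

$$n[R_{n,K}(2)-R_{n,K}(1)]\le\eta^2/4-\eta<0,$$

and the loss is at least $\eta^2/(8n)$. This completes (i).

For (ii) and each $s\ge\mathrm{tow}_6$, let $N_s$ be the largest power of two with $\mathrm{tow}_{2N_s+4}\le s$. Then $N_s\le s$. By maximality, $\log^*n\le4N_s+5\le9N_s$ whenever $n\le2^s$.

The lengths $N_s2^{-s}$ are powers of two with sum less than one. Placing them consecutively in nonincreasing order gives disjoint dyadic intervals $I^{(s)}$. Build block $s$ on $I^{(s)}$ with $N=N_s$ and $\omega=2^{-s}$. It depends on $n$ only through $s$, it has at most $s$ members, and different blocks use different Haar functions.

Order the basis by listing $1$ and then the blocks in increasing $s$. After each block, insert the first Haar function, in the usual order, that belongs to no block and has not yet been listed. Every Haar function appears exactly once. Block $s$ ends by position

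$$1+\sum_{s'\le s}(s'+1)\le2^{s-1}.$$

For $2^{s-1}<n\le2^s$ and $p\ge n$, give nonzero coefficients only to the constant and block $s$, and apply (16). ■

### A.5 Proof of Theorem 4.1

Fix a fold and condition on its training set. It suffices to prove (5). Integrating (5) and using convexity over the folds then gives the bound in expectation.

**Step 1: Geometry of the Clipped Candidates**

In the Hilbert space $L^2(\nu)\oplus L^2(\nu)\oplus\mathbf R$, with norm $|\cdot|$, define for each $x$

$$v_j=\big(\check f_j,\ \chi_j\hat f_j-\check f_j,\ \sqrt M(1-\chi_j)\big),\qquad v=(f,0,0),\qquad\rho_j=|v_j-v|^2.$$

Then $|v_j|^2=q_j\le9M$ and $|v|^2\le M$. We claim that, at each $x$,

$$\rho_j\le\int(\hat f_j-f)^2d\nu,\qquad\frac1{10}|\tau_i-\tau_j|\le|v_i-v_j|^2\le10|\tau_i-\tau_j|.\tag{17}$$

If $\chi_j=1$, then $(\hat f_j-\check f_j)(\check f_j-f)\ge0$ because $0\le f\le M$, and the first claim follows. If $\chi_j=0$, then $\rho_j\le2M$, whereas $\int(\hat f_j-f)^2d\nu\ge(3\sqrt M-\sqrt M)^2=4M$.

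For the second claim, let $i<j$. There are three cases.

- If $\chi_i=\chi_j=1$, then $\hat f_j-\hat f_i$ is the sum of the first two components of $v_j-v_i$. These have nonnegative product, because clipping and its residual are both nondecreasing maps. Hence $|v_j-v_i|^2$ lies between $(s_j-s_i)/2$ and $s_j-s_i$.
- If $\chi_i=1$ and $\chi_j=0$, then $|v_j-v_i|^2=|v_i|^2+M$ and $\tau_j-\tau_i$ both lie in $[M,10M]$.
- If $\chi_i=\chi_j=0$, both quantities vanish.

This proves (17). Let $j_0$ minimize $P\rho_j$, and put

$$t_j=P\tau_j,\qquad d_j=|t_j-t_{j_0}|,\qquad\hat d_j=|\hat t_j-\hat t_{j_0}|,\qquad\alpha_j=|(P_m-P)(\tau_j-\tau_{j_0})|.$$

Fix $\varepsilon=1/200$, and write $\Delta=M(1+z)/m$.

**Step 2: Fluctuations Due to the Covariates**

The functions $\tau_j$ are nondecreasing in $j$ and lie in $[0,10M]$. They therefore form a $(10M,1)$-chain with clock $(t_j)$.

Next, $0\le\rho_j\le16M$ and $|\rho_j-\rho_i|\le8\sqrt M\,|v_j-v_i|$. By (17), $(\rho_j-\rho_i)^2\le640M|\tau_j-\tau_i|$. So $(\rho_j)$ is a $(640M,1)$-chain with the same clock.

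By Proposition 3.1, with probability at least $1-2e^{-z}$, for all $j$,

$$\alpha_j\le\varepsilon d_j+C\Delta,\qquad|(P_m-P)(\rho_j-\rho_{j_0})|\le\varepsilon d_j+C\Delta.\tag{18}$$

**Step 3: Fluctuations Due to the Outcomes**

Condition also on the covariates $X_1,\dots,X_m$ of the fold. This fixes the numbers $u_j$ and the maps $\pi_\ell$. Write $E'$ for the conditional expectation, and let

$$\mu_j=E'P_m\check f_j,\qquad D_j=(U_j-\mu_j)-(U_{j_0}-\mu_{j_0}).$$

We show that, with probability at least $1-Ce^{-z}$, for all $j$,

$$|D_j|\le\varepsilon\hat d_j+C\Delta.\tag{19}$$

By $f\le M$ and (17), for all $j,j'$,

$$\sum_{i=1}^mE'(\check f_j-\check f_{j'})^2(Z_i)\le10M^2|u_j-u_{j'}|.\tag{20}$$

For large $\ell$ we have $u_{\pi_\ell(j)}=u_j$, and hence $\mu_{\pi_\ell(j)}=\mu_j$ by (20). It follows that

$$U_j-\mu_j=\big(P_m\check f_{\pi_0(j)}-\mu_{\pi_0(j)}\big)+\sum_{\ell\ge1}D_{j,\ell},$$

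where

$$D_{j,\ell}=P_m\big[\check f_{\pi_\ell(j)}-\check f_{\pi_{\ell-1}(j)}\big]_{\lambda_\ell}-\big(\mu_{\pi_\ell(j)}-\mu_{\pi_{\ell-1}(j)}\big).$$

Let $r_j=|\lfloor u_j\rfloor-\lfloor u_{j_0}\rfloor|$, and let $\beta\in(0,1]$ be a constant to be chosen.

Since $|u_{\pi_\ell(j)}-u_{\pi_{\ell-1}(j)}|\le2^{1-\ell}$, the sum in (20) for this pair is at most $20\lambda_\ell^2$. The inequality $|w-[w]_\lambda|\le w^2/(4\lambda)$ then gives $m|E'D_{j,\ell}|\le5\lambda_\ell$. By (6) with $x=z+\beta r_j+\ell$,

$$m|D_{j,\ell}|\le C\lambda_\ell(1+z+\beta r_j+\ell),\tag{21}$$

except with probability at most $2e^{-z-\beta r_j-\ell}$. The variable $D_{j,\ell}$ depends on $j$ only through $\lfloor2^\ell u_j\rfloor$. For each value of $r_j$ there are at most $2^{\ell+1}$ such integers. So (21) holds for all $j$ and $\ell$, except with probability at most

$$\sum_{r\ge0}\sum_{\ell\ge1}2^{\ell+2}e^{-z-\beta r-\ell}\le Ce^{-z}/\beta.$$

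The function $\check f_{\pi_0(j)}-\check f_{\pi_0(j_0)}$ is bounded by $M$, and for it the sum in (20) is at most $10M^2(r_j+1)$. There are at most two such functions for each value of $r_j$. By (6) and a union bound, their centered sums over the fold are all bounded in absolute value by

$$M\sqrt{20(r_j+1)(z+\beta r_j)}+M(z+\beta r_j),$$

except with probability at most $Ce^{-z}/\beta$.

Add to this the bounds (21) for $j$ and for $j_0$, and use $\sum_\ell2^{-\ell/2}(1+\ell)<\infty$. We obtain

$$m|D_j|\le CM\Big(\sqrt\beta\,r_j+\frac{1+z}{\sqrt\beta}\Big),$$

with $C$ independent of $\beta$. Since $Mr_j\le M+m\hat d_j$, a sufficiently small absolute $\beta$ gives (19).

**Step 4: Bound on the Risk**

Define

$$V=\sum_{i,j}\hat\theta_i\hat\theta_j|t_i-t_j|,\qquad\hat V=\sum_{i,j}\hat\theta_i\hat\theta_j|\hat t_i-\hat t_j|.$$

The triangle inequality gives $|\hat V-V|\le2\sum_j\hat\theta_j\alpha_j$ and $|\hat d_j-d_j|\le\alpha_j$. The derivative of (4) at $\hat\theta$ toward the vertex $j_0$ is nonnegative. Therefore

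$$\sum_j\hat\theta_j(L_j-L_{j_0})\le\frac1{20}\Big(\hat V-\sum_j\hat\theta_j\hat d_j\Big)\le\frac1{20}\Big(V+\sum_j\hat\theta_j(3\alpha_j-d_j)\Big).\tag{22}$$

By monotonicity, $P|\tau_i-\tau_j|=|t_i-t_j|$. The variance identity in a Hilbert space and (17) now give

$$
\begin{aligned}
\|\tilde f_k-f\|_H^2&\le P\Big|\sum_j\hat\theta_jv_j-v\Big|^2\\
&=\sum_j\hat\theta_jP\rho_j-\frac12\sum_{i,j}\hat\theta_i\hat\theta_jP|v_i-v_j|^2\le\sum_j\hat\theta_jP\rho_j-\frac V{20}.
\end{aligned}\tag{23}
$$

Since $P_m\rho_j=P_mq_j-2\mu_j+P_m|v|^2$, we have $L_j-L_{j_0}=P_m(\rho_j-\rho_{j_0})-2D_j$. Combining this identity with (22) and (23) yields

$$\|\tilde f_k-f\|_H^2-P\rho_{j_0}\le\max_j\Big\{|(P_m-P)(\rho_j-\rho_{j_0})|+2|D_j|+\frac{3\alpha_j}{20}-\frac{d_j}{20}\Big\}.$$

On the events (18) and (19), the expression in braces is at most $(4\varepsilon-1/20)d_j+C\Delta\le C\Delta$. Finally, (17) gives $P\rho_{j_0}\le\min_j\|\hat f_j-f\|_H^2$. This proves (5). ■
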